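\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem*{cont}{Container theorem}

\newcommand{\obs}{\operatorname{obs}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The approximation threshold for observable colorings]{The approximation threshold for observable colorings is quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An edge coloring of a directed graph is \emph{observable} if the colors seen along any sufficiently long path determine where the path ends. Jungers and Blondel asked how well the least number of colors in such a coloring can be approximated. We answer this question up to lower order terms. For every fixed $k\geq 2$, a graph that can be made observable with $k$ colors can be made observable in polynomial time with at most $k^2+5k^{4/3}$ colors, whereas doing so with $k^2-1$ colors is NP-hard, even for strongly connected graphs. The upper bound uses only two necessary conditions: the out-degrees are at most $k$, and there are at most $k^p$ closed paths of each length $p$. Some graphs that satisfy these conditions require $k^2$ colors. If each of the $n$ nodes has an incoming edge, our colorings localize an agent after $O(k^{2/3}\log n)$ observations.
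\end{abstract}

\maketitle

\section{Introduction}

An agent travels in a directed graph and sees only the colors of the edges that it crosses. It has a map of the colored graph, but does not know where it started. Following Jungers and Blondel \cite{JB}, we call the coloring \emph{observable} if, after a bounded number of steps, the agent always knows its position. Giving each edge the name of its end-node as a color certainly works. We would like to use far fewer colors, and we denote by $\obs(G)$ the least number of colors that make the graph $G$ observable.

Jungers and Blondel showed how to test a given coloring in polynomial time. They also proved NP-completeness for two related design problems: coloring the nodes for observability, and coloring the edges for \emph{partial} observability, where the agent only has to know its position at bounded intervals. Their paper ends with three questions. Is it hard to compute $\obs(G)$? How can the least number of colors be approximated? And how should the colors be assigned so that the agent is localized quickly?

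Two conditions are plainly necessary for $\obs(G)\leq k$. First, the edges that leave a node need distinct colors, so the out-degrees are at most $k$. (We disregard nodes at which no long path ends.) Second, two loops cannot share a color, for an agent turning on one of them would never learn which. More generally, distinct closed paths need distinct color sequences, so there are at most $k^p$ closed paths of length $p$. We call a graph \emph{$k$-admissible} if it satisfies these two conditions. It is not clear that they bound $\obs(G)$ at all: a large graph has many more closed paths than edges, and all of them have to be told apart.

We prove that they do, and that the price is a square. Every $k$-admissible graph, $k\geq2$, has an observable coloring with at most
\[
k^2+5k^{4/3}
\]
colors, which for fixed $k$ can be found in polynomial time. When every node has an incoming edge, this coloring localizes the agent after $O(k^{2/3}\log n)$ steps, where $n$ is the number of nodes. For comparison, an arbitrary observable coloring may need of the order of $n^2$ steps \cite{JB}.

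Our main result is that the square cannot be avoided, even when a coloring with $k$ colors is known to exist. For every fixed $k\geq2$, it is NP-hard to distinguish between
\[
\obs(G)\leq k\qquad\text{and}\qquad \obs(G)\geq k^2 .
\]
Thus, unless P${}={}$NP, the least number of colors that a polynomial time algorithm can guarantee on graphs with $\obs(G)\leq k$ is $(1+o(1))k^2$. This determines both the exponent and the leading constant in the second question of \cite{JB}, and it answers the first one along the way. The proof also gives, with no complexity assumption, $k$-admissible graphs that require $k^2$ colors.

The number $k^2$ has a simple meaning. Two agents at different nodes have up to $k^2$ ways of making one step each. With $K$ random colors, about $k^2/K$ of these ways look the same to both. One therefore expects the ambiguity to die out if $K>k^2$ and to persist if $K<k^2$. To prove the first half we must deal with paths that use the same edges many times. To prove the second half we must deal with all colorings, and not only with random ones.

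We now describe related work. Han, Suri and Yan \cite{HSY} found the worst-case order of the number of colors for subgraphs of lattices, when the agent is to be localized as soon as it has moved in a prescribed number of directions. Chilenski et al.\ \cite{CCDKR} compared several notions of observability, and proved NP-completeness for a problem of inserting nodes into a colored graph. We know of no earlier approximation guarantee or hardness of approximation result for $\obs(G)$ on general graphs.

Observable graphs are special local automata \cite{Beal}. In the language of symbolic dynamics, an observable coloring embeds a shift of finite type into a full shift. Krieger's theorem \cite{Krieger} provides such embeddings under counting conditions similar to ours, with no increase of the alphabet, but there a symbol may depend on a long portion of the path. Here it depends on the current edge alone. The complexity of conjugacies given by codes with a bounded window is studied in \cite{SF}.

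Closest to our upper bound are the labelings of Osajda \cite{Osajda} and of Esperet and Giocanti \cite{EG}, in which long paths carry distinct words. These concern undirected graphs of bounded degree whose girth is proportional to their diameter. We make no assumption on girth or diameter. Our lower bound uses the method of containers \cite{KW,BMS,ST}, in the form given by Nenadov and Pham \cite{NP}. The idea of using containers to treat all the colorings of a random graph at once is taken from Nenadov and Steger \cite{NS}.

In Section \ref{sec-upper} we give the definitions and prove the upper bound. In Section \ref{sec-relay} we construct a graph through which ambiguity can be carried over any distance, whatever the coloring. We use it in Section \ref{sec-hard} to prove the hardness result. Section \ref{sec-conc} lists some open questions.

\section{Achieving observability}\label{sec-upper}

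Directed graphs are finite and may have loops, but have no parallel edges. Paths may repeat nodes and edges, and a closed path has a specified first node. Each edge receives one color. A coloring has \emph{localization time at most $T$} if any two paths of length $T$ with the same color sequence end at the same node. It is \emph{observable} if this holds for some $T$.

Nodes that cannot be reached by arbitrarily long paths have no effect on observability and can be deleted. In this section we therefore assume that \emph{every node has an incoming edge}, and that there are $n\geq2$ nodes.

Two paths $u_0\dots u_L$ and $v_0\dots v_L$ are \emph{separated} if $u_i\neq v_i$ for every $i$. They are \emph{twins} if they are separated and have the same color sequence, and \emph{twin cycles} if moreover both are closed. By the pigeonhole principle, twins of length $n^2$ contain twin cycles. A coloring is \emph{proper} if the edges leaving any one node have distinct colors. We use the following characterization \cite[Theorem 1]{JB}:
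\begin{quote}
\emph{A coloring is observable if and only if it is proper and has no twin cycles.}
\end{quote}
An agent that follows one of two twin cycles never knows its position, so twin cycles also exclude partial observability.

In a proper coloring, two paths with the same color sequence stay together once they meet. Hence a proper coloring without twins of length $T$ has localization time at most $T$. For the same reason, two distinct closed paths with the same color sequence are twin cycles. This confirms that $\obs(G)\leq k$ implies that $G$ is $k$-admissible.

\begin{theo}\label{theo-upper}
Let $k\geq2$ and $K>k^2$ be integers. A $k$-admissible graph with $n\geq2$ nodes, each having an incoming edge, has an observable coloring with at most
\[
K+\frac{4k^2K}{(K-k^2)^2}+\frac12
\]
colors and with localization time at most $T=\lceil 2\ln n/\ln(K/k^2)\rceil$.
\end{theo}

\begin{proof}
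We color at random and then alter a few edges. Number the edges leaving each node by distinct integers from $1$ to $k$. Choose independent uniform shifts $s(u)\in\mathbb Z_K$, and give the $j$th edge leaving $u$ the color $s(u)+j$. This coloring is proper.

Call a separated pair of paths of length $L$ \emph{recurrent} if both $u_0$ and $v_0$ occur among the nodes $u_1,v_1,\dots,u_L,v_L$. A \emph{segment} of a pair is its restriction to an interval of time. A \emph{witness} is an unordered separated pair of length $L$, $1\leq L\leq T$, that has no recurrent proper segment, and that either is recurrent or has length $T$. Every separated pair of length $T$ has a segment that is a witness: take a shortest recurrent segment if there is one, and the whole pair otherwise.

We claim that the two paths of a witness of length $L$ are twins with probability $K^{-L}$. Let $0\leq i<L$. The segment $[i,L-1]$ is not recurrent, so one of $u_i,v_i$ is not visited by either path at the times $i+1,\dots,L-1$. The shift of this node affects exactly one of the two edges used between the times $i$ and $i+1$, and none of the later edges. Given the colors of all later edges, these two edges therefore have equal colors with probability $1/K$. The claim follows.

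We next count the recurrent witnesses of length $L$, as ordered pairs. Let $p$ and $q$ be the first positive times at which $u_0$ and $v_0$ occur. Since no proper segment is recurrent, $\max(p,q)=L$, which leaves $2L-1$ choices for $(p,q)$. There are four cases.
\begin{itemize}
\item If $u_p=u_0$ and $v_q=v_0$, there are at most $k^pk^{L-p}$ choices for the first path and $k^qk^{L-q}$ for the second.
\item If $u_p=u_0$ and $u_q=v_0$, there are at most $k^L$ choices for the first path. It determines $v_0$, which leaves at most $k^L$ choices for the second.
\item The case $v_p=u_0$ and $v_q=v_0$ is symmetric to the previous one.
\item If $v_p=u_0$ and $u_q=v_0$, then $u_0\dots u_q$ followed by $v_0\dots v_p$ is a closed path. There are at most $k^{p+q}$ choices for it and $k^{2L-p-q}$ for the remaining edges.
\end{itemize}
Each case gives at most $k^{2L}$ ordered pairs. So there are at most $2(2L-1)k^{2L}$ recurrent witnesses of length $L$. There are at most $n^2k^{2T}/2$ other witnesses. With $x=k^2/K$, the number $Z$ of witnesses that are twins satisfies
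\[
\mathbb E Z\leq\sum_{L\geq1}2(2L-1)x^L+\frac{n^2x^T}{2}
\leq\frac{4x}{(1-x)^2}+\frac12=\frac{4k^2K}{(K-k^2)^2}+\frac12 .
\]

Fix shifts with $Z\leq\mathbb EZ$. In each of these $Z$ witnesses choose an edge, and give it a new color that no other edge has. The coloring remains proper. Separated paths use distinct edges at each step, so twins of the new coloring contain no recolored edge, and they were already twins before. Twins of length $T$ would thus contain one of the $Z$ witnesses, and with it a recolored edge. Hence there are none.
\end{proof}

\begin{corr}\label{cor-algo}
A graph as in Theorem \ref{theo-upper} has an observable coloring with at most $k^2+5k^{4/3}$ colors and localization time at most $\lceil 2k^{2/3}\ln n\rceil$. For fixed $k$, such a coloring can be found deterministically in polynomial time. A randomized algorithm finds one in expected time polynomial in $n$ and $k$.
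\end{corr}

\begin{proof}
Take $K=k^2+\lceil2k^{4/3}\rceil$. For $k\geq2$ we have $\ln(K/k^2)\geq k^{-2/3}$ and
\[
\mathbb EZ\leq k^{4/3}+2k^{2/3}+\tfrac12\leq0.95\,(3k^{4/3}-1).
\]
It is enough to find shifts with $Z\leq3k^{4/3}-1$.

For fixed $k$ we have $T=O(\log n)$, so all witnesses can be listed in polynomial time. A witness consists of twins when certain differences $s(u)-s(v)$ take prescribed values, and the probability of this event given some of the shifts is easy to compute. The method of conditional expectations \cite{AS} then gives shifts with $Z\leq\mathbb EZ$.

For arbitrary $k$, choose the shifts at random. As long as there are twins of length $T$, find them by dynamic programming on pairs of nodes, extract a witness, and give one of its edges a new color. This happens at most $Z$ times, and at most once per edge. By Markov's inequality the number of colors is as required with probability at least $1/20$. Otherwise we start again.
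\end{proof}

Additional colors shorten the localization time. With $K=2k^2$, Theorem \ref{theo-upper} gives $2k^2+8$ colors and time $\lceil2\log_2n\rceil$. With $K\geq k^4$ it gives $K+2$ colors and time $\lceil4\log_Kn\rceil$. The latter time is optimal up to an absolute constant factor, since $K+2$ colors cannot distinguish $n$ end-nodes in fewer than $\log_{K+2}n$ steps.

\section{Preserving ambiguity}\label{sec-relay}

We now construct a graph of out-degree at most $\Delta$ in which $\Delta^{2-\eps}$ colors cannot tell two agents apart, however many copies of it they cross. This will remain true if a large amount of information is disclosed between consecutive copies.

Fix $0<\eps<1$, and put $A=\lceil53/\eps\rceil$ and $t=\lceil4A/\eps\rceil$. Let $\Delta$ be an even integer, sufficiently large in terms of $\eps$, and put
\[
\kappa=\lfloor\Delta^{2-\eps}\rfloor,\qquad d=\Delta^5,\qquad N=\Delta^A,\qquad X=\{0,\dots,N-1\}.
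\]
Asymptotic notation refers to $\Delta\to\infty$ with $\eps$ fixed, and $[\kappa]=\{1,\dots,\kappa\}$. In a \emph{layered} graph, every edge goes from one layer to the next.

A \emph{packing} is a family of $N/(2d)$ disjoint $d$-element subsets of $X$, called \emph{cells}. There are at most $N^N$ packings. Two distinct elements of the same cell form a \emph{packed pair}. By choosing cells one after the other, we obtain the following fact.
\begin{itemize}
\item[($*$)] If every subset of $X$ with at least $N/2$ elements contains a $d$-element set with a given property, then there is a packing all of whose cells have this property.
\end{itemize}
In particular, a function on $X$ with at most $N/(2d)$ values is constant on each cell of some packing.

\begin{theo}\label{theo-relay}
There is a layered graph $W$ with out-degrees at most $\Delta$, whose first layer (the inputs) and last layer (the outputs) are copies of $X$, with the following properties.
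\begin{itemize}
\item[(a)] Every input is joined to every output by a path, and every node lies on such a path.
\item[(b)] Take $r\geq2$ copies of $W$ and identify the output $x$ of each copy with the input $x$ of the next, for all $x\in X$. Choose a packing at each of the $r-1$ junctions, and color the edges of the resulting graph with $\kappa$ colors in any way. Then there are twins that run from the first layer to the last junction and form a packed pair at every junction.
\end{itemize}
\end{theo}

We call $W$ a \emph{relay}. The proof of Theorem \ref{theo-relay} rests on two lemmas. The first treats a bounded number of layers, and uses the following result \cite[Theorem 1.1]{NP}. A set of vertices of a hypergraph is \emph{independent} if it contains no hyperedge.

\begin{cont}
For every positive integer $\ell$ and every $B>0$ there is $B'>0$ with the following property. Let $\nu$ be a probability measure on the hyperedges of an $\ell$-uniform hypergraph with vertex set $\Omega$, and let $0<\tau\leq1$. Suppose that, for every nonempty $\sigma\subseteq\Omega$,
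\begin{equation}\label{eq-spread}
\nu\{h:\sigma\subseteq h\}\leq B\,\tau^{|\sigma|-1}/|\Omega| .
\end{equation}
Then for every independent set $I$ there are a set $F\subseteq I$ with $|F|\leq B'\tau|\Omega|$ and a set $C\subseteq\Omega$, depending only on $F$, such that $I\subseteq C\cup F$ and $\nu\{h:h\subseteq C\}<1/2$.
\end{cont}

\begin{lemm}\label{lem-three}
There is a layered graph $\Gamma$ with out-degrees at most $\Delta/2$, whose layers $0,\dots,2t$ are copies of $X$, with the following property. For every coloring with $\kappa$ colors and any three packings on the layers $0$, $t$ and $2t$, there are twins from layer $0$ to layer $2t$ that form a packed pair on each of these three layers.
\end{lemm}

\begin{proof}
Include each possible edge between consecutive layers independently with probability $\Delta/(4N)$. By Chernoff's bound, all out-degrees are at most $\Delta/2$ with probability $1-o(1)$. We show that, for three fixed packings, the property fails with probability at most $\exp(-N\Delta/300)$. This suffices, since there are only $\exp(O(N\log\Delta))$ triples of packings.

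Call the layers $0,t,2t$ \emph{special}. In each layer keep $m=N/2$ nodes: the union of the cells if the layer is special, and any fixed set otherwise. Let $E$ be the set of the $2tm^2$ possible edges between kept nodes. A coloring $c$ of a subset of $E$ is \emph{safe} if it has no twins of the required kind. An assignment of lists $\Lambda(e)\subseteq[\kappa]$, $e\in E$, \emph{covers} $c$ if $c(e)\in\Lambda(e)$ wherever $c$ is defined. We will cover all safe colorings by a small family of assignments, each having at least $m^2/16$ empty lists.

\smallskip
\emph{Step 1: a hypergraph.} Fix an assignment $\Lambda$ with fewer than $m^2/16$ empty lists. Let $\Omega=E\times[\kappa]$, and call its elements \emph{slots}. Give each slot $(e,s)$ a color $\gamma(e,s)$ as follows. If $\Lambda(e)$ is empty, the color is $1$. Otherwise, distribute the colors of $\Lambda(e)$ as evenly as possible among the $\kappa$ slots of $e$, so that each is used at most $2\kappa/|\Lambda(e)|$ times.

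Let $\xi=(x_0,\dots,x_{2t},s_1,\dots,s_{2t})$ have independent uniform coordinates, where $x_i$ is a kept node of layer $i$ and $s_i\in[\kappa]$. At step $i$, $\xi$ \emph{uses} the slot $((x_{i-1},x_i),s_i)$. The \emph{record} $w$ of $\xi$ lists the colors of these $2t$ slots and the cells that contain $x_0$, $x_t$ and $x_{2t}$. Given $\xi$, choose $\xi'$ uniformly among the tuples with the same record. The pairs $(\xi,\xi')$ and $(\xi',\xi)$ have the same distribution.

Let $Z$ be a set of coordinates. Write $w=(w_1,w_2)$, where $w_1$ consists of the entries that involve a coordinate in $Z$. Let $M_Z$ be the product of a factor $\kappa$ for each color entry of $w_1$ and a factor $m/d$ for each cell entry, so that $w_1$ has at most $M_Z$ values. Put $\theta=2^{-4t-4}$, and call a record \emph{good} if $\Pr(w_1\mid w_2)\geq\theta/M_Z$ for every $Z$. For one set $Z$ this fails with probability at most $\theta$. Hence the record is good with probability at least $7/8$. Since $w_2$ is independent of $\xi_Z$, for a good record $w$ and every value $z$ we have
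\begin{equation}\label{eq-post}
\Pr(\xi_Z=z\mid w)\leq\frac{\Pr(\xi_Z=z)}{\Pr(w_1\mid w_2)}\leq\frac{M_Z}{\theta}\Pr(\xi_Z=z).
\end{equation}

Let $\mathcal E$ be the event that the record is good, that the paths of $\xi$ and $\xi'$ are separated, and that neither contains an edge with an empty list. For $Z=\{x_i\}$ we have $M_Z\leq\kappa^2m/d$. So, given $\xi$ with a good record, the two paths meet on layer $i$ with probability at most $\kappa^2/(\theta d)=o(1)$. Each path contains an edge with an empty list with probability less than $1/16$. Therefore $\Pr(\mathcal E)\geq1/2$.

Let $\nu$ be the distribution, given $\mathcal E$, of the set of the $4t$ slots used by $\xi$ and $\xi'$. Its support is our hypergraph. If $c$ is safe, then
\[
I_c=\{(e,s): c(e)\text{ is defined and equals }\gamma(e,s)\}
\]
is independent.

\smallskip
\emph{Step 2: condition \eqref{eq-spread}.} Put $D=\Delta^{1-\eps/4}$ and $\tau=D/(m\kappa)$. Let $\sigma$ be a nonempty set of at most $4t$ slots, and split it as $\sigma_1\sqcup\sigma_2$. We bound the probability that the record is good, $\xi$ uses $\sigma_1$ and $\xi'$ uses $\sigma_2$. By symmetry we may assume $|\sigma_1|\geq|\sigma_2|$. We may also assume that each of $\sigma_1,\sigma_2$ is used by some tuple.

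The set $\sigma_1$ prescribes $|\sigma_1|$ indices $s_i$ and at least $|\sigma_1|+1$ nodes. So $\xi$ uses it with probability at most $m^{-1}(m\kappa)^{-|\sigma_1|}$.

Divide the steps of $\sigma_2$ into maximal runs $J$ of consecutive steps. A run prescribes $|J|$ indices and $|J|+1$ nodes, and different runs touch different layers. These coordinates are involved in at most $|J|+2$ color entries and in $g(J)$ cell entries, where $g(J)$ is the number of special layers touched by $J$. By \eqref{eq-post}, given any $\xi$ with a good record, $\xi'$ uses $\sigma_2$ with probability at most
\[
\frac1\theta\prod_J\frac{\kappa^{|J|+2}(m/d)^{g(J)}}{m\,(m\kappa)^{|J|}}
=\frac1\theta\prod_J\frac{D^{2|J|-1}}{(m\kappa)^{|J|}}\,\rho_J,
\]
where
\[
\rho_J=\frac{\kappa^2D}{d}\Big(\frac md\Big)^{g(J)-1}\Big(\frac{\kappa}{D^2}\Big)^{|J|}.
\]
We have $\kappa^2D\leq d$ and $\kappa/D^2\leq\Delta^{-\eps/2}$. Thus $\rho_J\leq1$ if $g(J)\leq1$. If $g(J)\geq2$, then $|J|\geq t$, and $\rho_J\leq N^2\Delta^{-\eps t/2}\leq1$ again. Moreover $\sum_J(2|J|-1)\leq|\sigma|-1$, because $|\sigma_2|\leq|\sigma_1|$ and $\sigma\neq\emptyset$. The probability that we are bounding is therefore at most
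\[
\frac{D^{|\sigma|-1}}{\theta\,m\,(m\kappa)^{|\sigma|}}=\frac{2t}{\theta}\cdot\frac{\tau^{|\sigma|-1}}{|\Omega|}.
\]
There are at most $2^{4t}$ splittings, and $\Pr(\mathcal E)\geq1/2$. Hence \eqref{eq-spread} holds with the constant $B=2^{4t+2}t/\theta$.

\smallskip
\emph{Step 3: shortening the lists.} Let $c$ be a safe coloring covered by $\Lambda$. The container theorem, applied to $I_c$, gives sets $F$ and $C$ with $|F|=O(ND)=o(|\Omega|)$. The hyperedges not contained in $C$ have measure more than $1/2$. Those containing a given slot have measure at most $B/|\Omega|$, and measure zero if the slot belongs to an edge with an empty list. So at least $|\Omega|/(3B)$ slots of edges with nonempty lists lie outside $C\cup F$.

For each such slot $(e,s)$, remove the color $\gamma(e,s)$ from $\Lambda(e)$. The new assignment depends only on $\Lambda$ and $F$. It still covers $c$, because $I_c\subseteq C\cup F$. An edge $e$ with $j$ such slots loses at least $j|\Lambda(e)|/(2\kappa)$ colors, so $\ln(1+|\Lambda(e)|)$ decreases by at least $j/(4\kappa)$. Consequently $\sum_e\ln(1+|\Lambda(e)|)$ decreases by at least $|E|/(12B)$.

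Start from the full lists, for which this sum is $|E|\ln(1+\kappa)$, and repeat. After $O(\log\Delta)$ rounds at least $m^2/16$ lists are empty. In each round there are $\exp(O(ND\log\Delta))$ possibilities for $F$. Hence all safe colorings are covered by a family of
\[
\exp(O(ND\log^2\Delta))=\exp(o(N\Delta))
\]
assignments, each with at least $m^2/16$ empty lists. This family does not depend on the random graph.

If the property fails for our packings, the edges of $E$ present in the random graph have a safe coloring. For some assignment in the family, all edges with empty lists are then absent. For one assignment this has probability at most $(1-\Delta/(4N))^{m^2/16}\leq\exp(-N\Delta/256)$. A union bound finishes the proof.
\end{proof}

Lemma \ref{lem-three} cannot simply be applied again and again, since the twins that it gives in consecutive copies of $\Gamma$ need not fit together. The second lemma serves to join them. Call an undirected graph $R$ on $X$ \emph{rich} if there is a set $U\subseteq X$ with $|U|\geq N/2$ such that every $d$-element subset of $U$ contains an edge of $R$. By ($*$), if $R$ is not rich, then for some packing no packed pair is an edge of $R$.

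\begin{lemm}\label{lem-conn}
Let $\mathcal R$ be a family of at most $\exp(N\Delta^6)$ rich graphs. There is a graph with two layers, both copies of $X$, in which every node is incident to at least one and at most $\Delta^7$ edges, with the following property. For all $R,R'\in\mathcal R$ and every coloring with $\Delta^{14}$ colors, there are edges $(x,y)$ and $(x',y')$ of the same color with $xx'\in R$ and $yy'\in R'$.
\end{lemm}

\begin{proof}
Include each edge independently with probability $\Delta^7/(2N)$. The degrees are as required with probability $1-o(1)$. Put $M=\Delta^{14}$ and $b=N/(32Md)$, which is an integer. Fix $R,R'\in\mathcal R$, with sets $U,U'$ as in the definition of richness. Let $\Pi$ be the graph on $U\times U'$ in which $(x,y)$ and $(x',y')$ are adjacent if $xx'\in R$ and $yy'\in R'$.

We first show that every $Z\subseteq U\times U'$ with $|Z|\geq N^2/(8M)$ induces a subgraph of $\Pi$ of average degree at least $b^2/2$. This is a counting version of a known argument on independent sets in graph products (see \cite{Zhu}). For fixed $y$, let $Z_y=\{x:(x,y)\in Z\}$. The elements of $Z_y$ with fewer than $b$ $R$-neighbors in $Z_y$ can be split greedily into $b$ independent sets of $R$, so there are at most $bd$ of them. The same holds with the coordinates exchanged. Since $2Nbd\leq|Z|/2$, at least half of the points $(x,y)\in Z$ have both $b$ points $(x',y)\in Z$ with $xx'\in R$ and $b$ points $(x,y')\in Z$ with $yy'\in R'$. Each of them gives $b^2$ ordered pairs $((x',y),(x,y'))$ of adjacent points, and such a pair determines $(x,y)$. The bound follows.

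We now apply the algorithm of Kleitman and Winston \cite{KW} to an independent set $I$ of $\Pi$. Start with $Z=U\times U'$ and $F=\emptyset$. While $|Z|\geq N^2/(8M)$, take the first point of maximum degree in the subgraph induced by $Z$. If it is not in $I$, delete it from $Z$. If it is in $I$, add it to $F$ and delete it and its neighbors from $Z$. At the end $I\subseteq F\cup Z$ and $|F|\leq2N^2/b^2=2^{11}\Delta^{38}$. The run can be reconstructed from $F$, so $F$ determines the final set $Z$.

If the property fails for $R,R'$, the edges present in $U\times U'$ split into $M$ independent sets of $\Pi$. They then lie in a union of $M$ sets $F\cup Z$. Such a union has at most $N^2/8+2^{11}\Delta^{52}\leq N^2/6$ elements, so it misses at least $N^2/12$ points of $U\times U'$. There are $\exp(O(\Delta^{52}\log\Delta))\leq e^N$ possible unions. The probability of failure for $R,R'$ is thus at most $\exp(N-N\Delta^7/24)$. The sum over the at most $\exp(2N\Delta^6)$ pairs $R,R'$ is $o(1)$.
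\end{proof}

\begin{proof}[Proof of Theorem \ref{theo-relay}]
Take $\Gamma$ from Lemma \ref{lem-three}. Between consecutive layers add, where missing, the edges from $x$ to $(\Delta/2)x+j \bmod N$ for $0\leq j<\Delta/2$. The twins of the lemma still exist, and the out-degrees are at most $\Delta$. Let $\Gamma^-$ consist of the layers $0,\dots,t$ and $\Gamma^+$ of the layers $t,\dots,2t$. Since $(\Delta/2)^t\geq N$, both halves satisfy (a).

Let $Q$ be a set of pairs on layer $t$, all packed for one and the same packing. Given a coloring of $\Gamma^+$, let $Q^+$ be the graph on layer $2t$ whose edges are the end pairs of twins that start at a pair in $Q$. Given a coloring of $\Gamma^-$, let $Q^-$ be the graph on layer $0$ whose edges are the initial pairs of twins that end at a pair in $Q$. Let $\mathcal R$ be the family of all the rich graphs that arise in one of these two ways. Counting packings, sets $Q$ and colorings, we get
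\[
|\mathcal R|\leq2\cdot N^N\cdot2^{Nd}\cdot\kappa^{tN\Delta}\leq\exp(N\Delta^6).
\]

Apply Lemma \ref{lem-conn} to $\mathcal R$. In the resulting graph, replace the edges leaving each node by a tree of depth $7$ and out-degree at most $\Delta$, whose leaves are the end-nodes of these edges. We call this the \emph{connector}. Since $\kappa^7\leq\Delta^{14}$, every coloring of the connector with $\kappa$ colors has, for all $R,R'\in\mathcal R$, twins from an edge of $R$ to an edge of $R'$.

Let $W$ consist of $\Gamma^+$, the connector and $\Gamma^-$, in this order. Then (a) holds. In a chain $W_1,\dots,W_r$ as in (b), each junction is the middle layer of a copy of $\Gamma$. Call a pair \emph{reachable} if it is the end pair of twins that start on the first layer of $W_1$ and form a packed pair at every junction that they visit. We prove by induction that the reachable pairs at the entrance of the connector of $W_i$ contain a member of $\mathcal R$. For $i=r$ this gives (b).

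For $i=1$, let $Q$ be the set of all packed pairs of some packing on the first layer. By Lemma \ref{lem-three}, with an arbitrary coloring of $\Gamma^-$, the graph $Q^+$ contains a packed pair of every packing. Hence it is rich, and it belongs to $\mathcal R$.

Assume the statement for some $i<r$. Split the packed pairs at the junction after $W_i$ into the set $Q$ of reachable pairs and the set $P$ of the others. We form $P^-$ in $W_i$ and $Q^+$ in $W_{i+1}$. If $P^-$ were rich, it would belong to $\mathcal R$. The connector of $W_i$ would then join a reachable pair to an edge of $P^-$, and some pair in $P$ would be reachable. So $P^-$ is not rich.

Suppose that $Q^+$ is not rich either. Choose a packing none of whose packed pairs is in $P^-$, and a packing none of whose packed pairs is in $Q^+$. Apply Lemma \ref{lem-three} with these packings on the outer layers and the given packing at the junction. The resulting twins cross the junction at a packed pair that is neither in $P$ nor in $Q$, which is impossible. Hence $Q^+\in\mathcal R$, and all its edges are reachable.
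\end{proof}

\section{Design with fewer than $k^2$ colors is NP-hard}\label{sec-hard}

Like the result of \cite{JB} on node colorings, our reduction starts from 3-COLORABILITY, which is NP-complete for connected graphs \cite{GJ}.

\begin{theo}\label{theo-hard}
Fix an integer $k\geq2$. From a connected undirected graph $H$ with at least one edge, one can construct in polynomial time a strongly connected $k$-admissible graph $G$ with the following properties.
\begin{itemize}
\item[(i)] If $H$ is $3$-colorable, then $\obs(G)\leq k$.
\item[(ii)] If $H$ is not $3$-colorable, then every coloring of $G$ with $k^2-1$ colors has twin cycles. In particular $\obs(G)\geq k^2$.
\end{itemize}
\end{theo}

The idea is as follows. For each vertex of $H$, an element $x\in X$ circulates through three stages, and relays keep it hidden. It has to be disclosed at one of the stages, and this stage is the color of the vertex. At each stage, two adjacent vertices share a bundle of $N^2$ paths. With $N$ color sequences the bundle can disclose the element of either vertex, but to disclose both it needs nearly $N^2$ sequences. The next lemma makes the last statement precise.

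\begin{lemm}\label{lem-corr}
Let $\phi$ be a function on $X\times X$ with at most $N^2/(4d^2)$ values. Then one of the functions $x\mapsto\phi(y,x)$ with $y\in X$, or one of the functions $x\mapsto\phi(x,f(x))$ with $f:X\to X$, is constant on each cell of some packing.
\end{lemm}

\begin{proof}
If some $\phi(y,\cdot)$ has at most $N/(2d)$ values, we are done. Otherwise, let $U\subseteq X$ have at least $N/2$ elements. The functions $\phi(x,\cdot)$ with $x\in U$ have more than $N/(2d)$ values each. By averaging, $d$ of them have a value in common. By ($*$) there is a packing such that, in each cell, the functions $\phi(x,\cdot)$ have a common value. For $x$ in a cell choose $f(x)$ so that $\phi(x,f(x))$ is this value, and define $f$ arbitrarily elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo-hard}]
We first construct a graph $G_0$ with a gap between $\Delta+4$ and $\kappa$ colors, and then subdivide its edges to obtain $G$.

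\smallskip
\emph{Parameters.} Define $\eps$ by $k^2-1=k^{2-2\eps}$. For a large integer $s$, consider the \emph{codewords}
\[
0^s\,1\,z_1\,1\,z_2\,1\cdots z_s\,1,\qquad z_j\in\{0,\dots,k-1\}^{s-1}.
\]
This is a prefix-synchronized code in the sense of Gilbert \cite{Gilbert}: in a concatenation of codewords, $0^s$ occurs only at the beginnings of codewords. There are $k^{s(s-1)}$ codewords, all of length $L=s^2+s+1$. Let $\Delta$ be the largest even integer with $\Delta+4\leq k^{s(s-1)}$. As $s$ grows, $(\log_k\Delta)/L$ tends to $1$. We fix $s$ so large that Section \ref{sec-relay} applies and
\begin{equation}\label{eq-words}
(k^2-1)^L\leq\kappa .
\end{equation}
The relay $W$ and the numbers $A$, $N$, $L$ now depend on $k$ only.

\smallskip
\emph{The graph $G_0$.} Order the vertices of $H$. For every edge $e$ of $H$ and every $c\in\mathbb Z_3$, the \emph{corridor} $(e,c)$ consists of $N^2$ disjoint paths of length $A$, indexed by $X\times X$.

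Let $a$ be a vertex of $H$ and $c\in\mathbb Z_3$. An \emph{option} of $(a,c)$ consists of an edge $e$ incident to $a$ and an injection $\iota:X\to X\times X$ of the following form:
\begin{itemize}
\item $\iota(x)=(x,f(x))$ for some $f:X\to X$, if $a$ is the smaller end of $e$;
\item $\iota(x)=(y,x)$ for some $y\in X$, if $a$ is the larger end of $e$.
\end{itemize}
The options of all pairs $(a,c)$ together number $3(N^N+N)|E(H)|$. Give them distinct binary names, all of the same logarithmic length.

The \emph{selector} $(a,c)$ is built from the prefix tree of the names of the options of $(a,c)$. Replace every node of this tree by a relay. For every edge of the tree and every $x\in X$, add a \emph{link} edge from the output $x$ of the parent to the input $x$ of the child. At the leaf of an option $(e,\iota)$, identify the output $x$ with the first node of the path $\iota(x)$ of the corridor $(e,c)$.

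Finally, let $e=ab$ with $a<b$. From the last node of the path $(x,y)$ of the corridor $(e,c)$ we add two \emph{exit} edges. The first goes to the input $x$ of the root of the selector $(a,c+1)$. The second goes to the input $y$ of the root of the selector $(b,c+1)$.

This graph $G_0$ can be built in polynomial time, and it has no parallel edges. From every node one can reach an input of a root. By Theorem \ref{theo-relay}(a), from any input of the root of $(a,c)$ one can reach all paths of the corridors $(e,c)$ with $e$ incident to $a$. One can therefore reach all inputs of the root of $(b,c+1)$, whenever $b$ equals $a$ or is adjacent to $a$. Since $H$ is connected, and every node can be reached from an input of a root, $G_0$ is strongly connected.

\smallskip
\emph{If $H$ is $3$-colorable.} Let $\chi$ be a proper vertex coloring of $H$ with values in $\mathbb Z_3$. Color all relays by a fixed proper coloring with the colors $0,\dots,\Delta-1$. Use two further colors for the links, according to the bit of the corresponding tree edge, and two more for the first and the second exits. In a corridor $(ab,c)$ with $a<b$, color the path $(x,y)$ by the $A$ digits in base $\Delta$ of $x$ if $\chi(a)=c$, and by those of $y$ otherwise. This is a proper coloring with $\Delta+4$ colors. Only the corridor edges depend on $\chi$, and they leave nodes of out-degree one.

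Suppose that there are twin cycles, and repeat them periodically. Without its exits $G_0$ is acyclic, so the cycles use exits. They do so at the same times, because the exits have their own colors. Between two consecutive exits, the colors of the links spell the name of an option. Both cycles therefore cross the same selector $(a,c)$ to the leaf of the same option $(e,\iota)$, and continue on corridor paths $\iota(x)$ and $\iota(x')$ with $x\neq x'$. If we had $\chi(a)=c$, these paths would carry the digits of $x$ and of $x'$, whichever end of $e$ the vertex $a$ is. Hence $\chi(a)\neq c$.

The cycles then go on to a common selector $(a',c+1)$. If $a$ is the larger end of $e$, then $\iota(x)$ and $\iota(x')$ have the same first coordinate, and the first exits would bring the cycles to the same node. Thus $a'\geq a$ in all cases. By periodicity $a$ never changes, while $c$ takes all three values. This contradicts $\chi(a)\neq c$. So there are no twin cycles.

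\smallskip
\emph{If $H$ is not $3$-colorable.} Consider any coloring of $G_0$ with $\kappa$ colors. For a corridor, let $\phi(x,y)$ list the colors of the path $(x,y)$ and of its two exits. The number of values of $\phi$ is at most
\[
\kappa^{A+2}\leq\Delta^{2A-11}\leq N^2/(4d^2).
\]
Call $(a,c)$ \emph{open} if it has an option $(e,\iota)$ such that $\phi\circ\iota$ is constant on each cell of some packing, where $\phi$ belongs to the corridor $(e,c)$. By Lemma \ref{lem-corr}, for every edge $ab$ of $H$ and every $c$, one of $(a,c)$ and $(b,c)$ is open. If every vertex $a$ had a value $c$ for which $(a,c)$ is not open, these values would form a proper $3$-coloring of $H$. So there is a vertex $a$ for which $(a,0)$, $(a,1)$ and $(a,2)$ are all open.

In each of these three selectors, take the branch of an option that makes it open, and leave the corridor by the exits toward $a$. We obtain a cyclic sequence of relays. Consecutive relays are joined by $N$ disjoint paths, one from each output $x$ to the next input $x$. These are either links, or corridor paths followed by exits. In both cases there is a packing such that the paths of each cell have the same color sequence. For links this is because $\kappa\leq N/(2d)$, and for corridors it is the choice of the option. Unroll the sequence and apply Theorem \ref{theo-relay}(b) with these packings. We find arbitrarily long twins in $G_0$, and hence twin cycles.

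\smallskip
\emph{The graph $G$.} Assign distinct codewords to the $\Delta+4$ colors used above. If a node of $G_0$ has a single outgoing edge, replace this edge by a path of length $L$. If it has several, their colors are distinct and do not depend on $\chi$. Replace these edges by the prefix tree of their codewords, with the leaves identified with their end-nodes. The resulting graph $G$ is strongly connected, its out-degrees are at most $k$, and its construction does not use $\chi$.

If $H$ is $3$-colorable, spell the codeword of each edge of $G_0$ along the corresponding path of $G$. This is a proper coloring with $k$ colors. Twin cycles would show the word $0^s$ at the same times, so they would visit nodes of $G_0$ at the same times. They would then give twin cycles in $G_0$, and there are none. This proves (i).

Conversely, by \eqref{eq-words}, a coloring of $G$ with $k^2-1$ colors induces a coloring of $G_0$ with at most $\kappa$ colors, namely the words read on the paths that replace its edges. If $H$ is not $3$-colorable, this coloring has twin cycles. They give twin cycles in $G$, because the trees and paths inserted at distinct nodes have no inner node in common. This proves (ii).

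It remains to count the closed paths of $G$, for arbitrary $H$. To a closed path of length $p$ we associate a word in $\{0,\dots,k-1\}^p$. Outside the corridors we use the fixed codewords above. When the path enters a corridor through the output $x$ of a leaf, we use the codewords of the digits of $x$. Read cyclically, this word shows the option and the value $x$ at each entry into a corridor, and hence the node of entry. From there it determines the whole path, since the edges leaving a node of out-degree at least two carry fixed distinct letters. So there are at most $k^p$ closed paths of length $p$, and $G$ is $k$-admissible.
\end{proof}

\begin{corr}\label{cor-threshold}
Fix $k\geq2$. For graphs with $\obs(G)\leq k$, an observable coloring with at most $k^2+5k^{4/3}$ colors can be found in polynomial time. Finding an observable, or even a partly observable, coloring with $k^2-1$ colors is NP-hard. Unless {\rm P${}={}$NP}, no polynomial time algorithm approximates $\obs(G)$ within a constant factor.
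\end{corr}

\begin{proof}
For the first statement, delete the nodes that are not reached by arbitrarily long paths and apply Corollary \ref{cor-algo}. The deleted edges may take any color already in use. The second statement follows from Theorem \ref{theo-hard}, since twin cycles can be detected in polynomial time. For the third, note that the ratio $k^2/k$ in Theorem \ref{theo-hard} can be arbitrarily large.
\end{proof}

Taking for $H$ the complete graph on four vertices, we also obtain an unconditional statement.

\begin{corr}
For every $k\geq2$, the maximum of $\obs(G)$ over all strongly connected $k$-admissible graphs lies between $k^2$ and $k^2+5k^{4/3}$.
\end{corr}

\section{Conclusion and future work}\label{sec-conc}

Out-degrees and numbers of closed paths determine the least number of colors of an observable coloring up to a square. A random coloring with a few repairs attains this bound, and it localizes the agent in logarithmic time. Unless P${}={}$NP, no efficient method has an asymptotically better guarantee in terms of the optimum.

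Some questions remain. Our bounds differ by a term of order $k^{4/3}$. Do $k^2+1$ colors suffice for every $k$-admissible graph? With at least $k^4+2$ colors we obtain the optimal localization time up to a constant factor. How well can this time be approximated with fewer colors? Finally, our hardness result covers partial observability, but our upper bound does not, since a graph that is partly observable with $k$ colors need not be $k$-admissible. The approximation threshold for that edge coloring problem is left open.

\begin{thebibliography}{99}

\bibitem{AS}
N.~Alon and J.~H. Spencer.
\newblock {\em The Probabilistic Method}.
\newblock Wiley, fourth edition, 2016.

\bibitem{BMS}
J.~Balogh, R.~Morris, and W.~Samotij.
\newblock Independent sets in hypergraphs.
\newblock {\em Journal of the American Mathematical Society}, 28:669--709, 2015.

\bibitem{Beal}
M.-P. B\'eal.
\newblock {\em Codage symbolique}.
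\newblock Masson, 1993.

\bibitem{CCDKR}
M.~Chilenski, G.~Cybenko, I.~Dekine, P.~Kumar, and G.~Raz.
\newblock Observability properties of colored graphs.
\newblock {\em IEEE Transactions on Network Science and Engineering}, 2019. arXiv:1811.04803.

\bibitem{EG}
L.~Esperet and U.~Giocanti.
\newblock Optimization in graphical small cancellation theory.
\newblock arXiv:2306.03474, 2023.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock Freeman, 1979.

\bibitem{Gilbert}
E.~N. Gilbert.
\newblock Synchronization of binary messages.
\newblock {\em IRE Transactions on Information Theory}, 6:470--477, 1960.

\bibitem{HSY}
F.~Han, S.~Suri, and X.~Yan.
\newblock Observability of lattice graphs.
\newblock arXiv:1505.02224, 2015.

\bibitem{JB}
R.~M. Jungers and V.~D. Blondel.
\newblock Observable graphs.
\newblock {\em Discrete Applied Mathematics}, 159:981--989, 2011. We refer to the version arXiv:cs/0702091.

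\bibitem{KW}
D.~J. Kleitman and K.~J. Winston.
\newblock On the number of graphs without 4-cycles.
\newblock {\em Discrete Mathematics}, 41:167--172, 1982.

\bibitem{Krieger}
W.~Krieger.
\newblock On the subsystems of topological Markov chains.
\newblock {\em Ergodic Theory and Dynamical Systems}, 2:195--202, 1982.

\bibitem{NP}
R.~Nenadov and H.~T. Pham.
\newblock Short proof of the hypergraph container theorem.
\newblock arXiv:2408.08514, 2024.

\bibitem{NS}
R.~Nenadov and A.~Steger.
\newblock A short proof of the random Ramsey theorem.
\newblock {\em Combinatorics, Probability and Computing}, 25:130--144, 2016.

\bibitem{Osajda}
D.~Osajda.
\newblock Small cancellation labellings of some infinite graphs and applications.
\newblock {\em Acta Mathematica}, 225:159--191, 2020.

\bibitem{ST}
D.~Saxton and A.~Thomason.
\newblock Hypergraph containers.
\newblock {\em Inventiones Mathematicae}, 201:925--992, 2015.

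\bibitem{SF}
T.~Schrock and R.~Frongillo.
\newblock Computational complexity of $k$-block conjugacy.
\newblock arXiv:1909.02627, 2019.

\bibitem{Zhu}
X.~Zhu.
\newblock The fractional version of Hedetniemi's conjecture is true.
\newblock {\em European Journal of Combinatorics}, 32:1168--1175, 2011.

\end{thebibliography}

\end{document}
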